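\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\AAA}{\mathsf{A}}
\newcommand{\BB}{\mathsf{B}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Localization without sparsity: pseudoinverse-weighted Group Lasso for a continuum EEG problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the weighted Group Lasso for static electroencephalography (EEG) in a continuum model. The sources lie in a Lipschitz region $D$ inside a compartment of constant conductivity, the surrounding tissue has the unique continuation property, and the potential is known on an open part of the scalp. For the Moore--Penrose weighting we prove a localization estimate for every source of finite standardized mass $M$, with no sparsity, separation or source condition. With exact data and any regularization parameter, the standardized mass that is misplaced by more than $\lambda$ times the depth below $\partial D$ is at most $2M(1+\lambda)^{-\eps_0}$, where $\eps_0>0$ depends only on $D$. Noise in the domain of the pseudoinverse adds an explicit term. No estimate of this kind holds for the identity weighting. We also show that sufficiently strong and sufficiently separated dipoles are returned one by one, each shrunk almost as if it were alone. The separation must grow like a power of the ratio of $M$ to the regularization parameter, and such growth is necessary. Truncated pseudoinverses on finite grids inherit the localization estimate in the limit of high rank and fine grids.
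\end{abstract}

\section{Introduction}

In EEG, currents inside the brain are inferred from the potential that they produce on the scalp. If $\mu$ is the primary current and $\sigma$ is the conductivity of the head $\Omega$, then the potential solves
\begin{equation}\label{eq:pde}
\nabla\cdot(\sigma\nabla\phi)=-\nabla\cdot\mu \quad\text{in }\Omega,
\qquad \sigma\,\partial_n\phi=0\quad\text{on }\partial\Omega .
\end{equation}
A dipole with moment $q$ at $x$ is the measure $q\delta_x$, and an active patch of cortex is a measure spread over a surface. The forward operator $\AAA$, which maps $\mu$ to the recorded potential, has a large null space. Penalties that ignore this tend to move activity towards the surface.

Elvetun, Nielsen and Sudheer \cite{ENS} counter this depth bias with the weighted Group Lasso
\begin{equation}\label{eq:discrete}
\min_{\mathbf x}\Big\{\tfrac12\|\CC\mathbf x-\BB b\|^2+\alpha\sum_{g}\|\CC_g\mathbf x_g\|\Big\},\qquad \CC=\BB\AAA ,
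\end{equation}
where each group $g$ contains the three components of one dipole. They prove that a single dipole is recovered up to a shrinkage factor for any $\BB$. They also show that several dipoles with disjoint group images solve the associated pursuit problem. Two matters are left open. One is why the truncated pseudoinverse $\BB=\AAA_k^\dagger$ localizes better than $\BB=\II$ in situations which their theory does not cover. The other is the behaviour of the regularized problem for several dipoles.

Both are part of a more basic question. Neural activity may be extended, and it may consist of many dipoles that are too close to be resolved. Exact recovery is then out of reach. Does the method still put the activity in the right place?

We answer this for the continuum version of \eqref{eq:discrete}, under Assumption \ref{ass}. Let $t(x)$ be the depth of $x$ below the boundary of the source region $D$. We measure errors in the metric \cite{Vuo}
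\[
\rho(x,y)=\log\Big(1+\frac{|x-y|}{\min\{t(x),t(y)\}}\Big).
\]
Thus $\rho(x,y)\le r$ means that the localization error is at most $e^r-1$ times the depth, and it implies $e^{-r}\le t(x)/t(y)\le e^r$. Let $[\nu]$ denote the \emph{standardized mass} of a source $\nu$, that is, the measure corresponding to the penalty in \eqref{eq:discrete}. Our main result, Theorem \ref{thm:main}, gives the following for $\BB=\AAA^\dagger$ and exact data. For every source $\mu$ of finite standardized mass, every $\alpha>0$ and every minimizer $\nu$,
\begin{equation}\label{eq:intro}
[\nu]\{x:\rho(x,\supp\mu)\ge r\}\le 2e^{-\eps_0r}\,[\mu](D),\qquad r\ge0 .
\end{equation}
The rate $\eps_0>0$ depends only on $D$. It does not depend on the number, extent or orientation of the sources, or on the skull.

For $\BB=\II$, no bound like \eqref{eq:intro} holds, even for two dipoles (Theorem \ref{thm:identity}). This is a provable difference between the two weightings. Theorem \ref{thm:several} treats the second open matter. For small noise, a dipole which is strong enough and far enough from all other activity is returned as exactly one dipole, with nearly the single-source shrinkage factor, whatever form the other activity takes.

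The mechanism is the following. With $\BB=\AAA^\dagger$, the misfit is the least $L^2(D)$ norm of a current that explains the residual. The method therefore minimizes a sum of local terms over all currents that reproduce the data. We show that a silent current remains almost silent when it is multiplied by a slowly varying function. This lets us compare $\nu$ and $\mu$ region by region.

\section{Theoretical background}

\subsection{The Group Lasso formulation}

Problem \eqref{eq:discrete} is the standardized form \cite{ST} of the Group Lasso \cite{YL}, applied to the preconditioned equation $\BB\AAA\mathbf x=\BB b$. Localization results for such problems are usually derived from a dual certificate for the true source. Certificates are available for separated spikes \cite{CF,PKP}, and a nondegenerate minimal certificate yields the correct number of spikes at small noise \cite{DP}. Separated clusters are treated in \cite{BK}. A certificate exists only if the true source itself minimizes the penalty among all sources with the same data, so this route does not apply to general sources.

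We use instead the certificate of the \emph{computed} solution, which always exists when $\alpha>0$. Testing an equation against a slowly varying weight is the method of Combes--Thomas and Agmon for eigenfunctions \cite{Ag}. Proposition \ref{prop:key} is a commutator estimate, in the spirit of the stability of the Hodge decomposition \cite{IS}. Subtracting a Taylor polynomial from the Newton kernel, as in Lemma \ref{lem:potential}, is a classical device in unique continuation \cite{Saw}.

\subsection{Application to EEG source localization}

Standardized linear methods localize one source without error \cite{PM}. Coherence conditions for several sources are studied in \cite{Lah}. The response of a linear method to an arbitrary source is described by its resolution matrix \cite{HST}, but this description relies on superposition.

Weights derived from $\AAA^\dagger\AAA$ were analysed for sparse scalar sources in \cite{EN1,EN2}, and general weighting operators in \cite{ENS2}. Related results concern point sources for the Helmholtz equation \cite{PTTW}, separated sources with EEG as an application \cite{BLPF}, and unweighted recovery when the source is known to lie in a slender set \cite{Bar}. We know of no earlier localization estimate for a sparsity-promoting EEG method that is free of structural assumptions on the source.

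\section{Analysis}

Let $\AAA\mu$ be the restriction of the solution of \eqref{eq:pde} to an open set $\Sigma\subset\partial\Omega$, regarded as an element of $L^2(\Sigma)$ modulo constants. With $\Gamma(x)=1/(4\pi|x|)$, define the free-space potential
\[
U_\mu(y)=\int\nabla\Gamma(x-y)\cdot d\mu(x).
\]

\begin{assumption}\label{ass}
The set $D$ is a bounded connected Lipschitz domain with $\overline D\subset\Omega$, and $\sigma=1$ near $\overline D$. A vector distribution $\mu$ supported in $\overline D$ satisfies $\AAA\mu=0$ if and only if $U_\mu=0$ outside $\overline D$.
\end{assumption}

We call such a $\mu$ \emph{silent}. The last condition holds if $\Omega\setminus\overline D$ is connected and has the unique continuation property, for example with nested layers of constant conductivity. Indeed, vanishing Cauchy data on $\Sigma$ force $\phi=0$ outside $\overline D$, and then $\phi=-U_\mu$. Conversely, if $U_\mu$ vanishes outside $\overline D$, then $-U_\mu$ solves \eqref{eq:pde}. Assumption \ref{ass} is in force throughout. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $D$.

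We regard $\AAA$ as a compact operator on $L^2(D)^3$ and use the following notation.
\begin{itemize}
\item $\PP=\AAA^\dagger\AAA$ is the orthogonal projection onto $H$, the closed span of the fields $\nabla\Gamma(\cdot-y)$ with $y\notin\overline D$. Each element of $H$ is the gradient of a harmonic function in $D$.
\item $\CC_x:\R^3\to H$ is defined by $\langle\CC_xq,h\rangle=q\cdot h(x)$. We write $\Pi_x$ for the projection onto its range, and
\[
|h|_x=\|\Pi_xh\|=\max\{q\cdot h(x):\|\CC_xq\|\le1\}.
\]
\item For a vector measure $d\nu=q(x)\,d|\nu|$ on $D$, we set $d[\nu]=\|\CC_xq(x)\|\,d|\nu|$. The space $\MM$ consists of the measures with $[\nu](D)<\infty$.
\item For $\nu\in\MM$ we set $\PP\nu=\int\CC_x\,d\nu(x)$. Then $\nu-\PP\nu$ is silent, so $\PP\nu=\AAA^\dagger\AAA\nu$.
\end{itemize}
The true source is $\mu\in\MM$, and $M=[\mu](D)$. The data satisfy $\AAA^\dagger b=\PP\mu+n$, where $n\in H$ represents noise. With $\BB=\AAA^\dagger$, problem \eqref{eq:discrete} becomes
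\begin{equation}\label{eq:lasso}
\min_{\nu\in\MM}\Big\{\tfrac12\|\PP\nu-\PP\mu-n\|^2+\alpha[\nu](D)\Big\}.
\end{equation}

We need three standard properties of Lipschitz domains.
\begin{itemize}
\item[(G1)] For each $y\in D$ there is a point $y^*$ with $|y-y^*|\le Ct(y)$ and $\dist(y^*,D)\ge ct(y)$.
\item[(G2)] $\int_{D\cap B(y,s)}t^{-3/4}\,dx\le Cs^{9/4}$ for $y\in D$ and $s\ge t(y)$.
\item[(G3)] There is a smooth compactly supported vector field $X$ whose flow satisfies $\Psi_s(\overline D)\subset\overline D$ and $t(\Psi_sx)\ge c(t(x)+s)$ for $x\in\overline D$ and $0\le s\le1$.
\end{itemize}
For (G3), take a small multiple of a smooth inward transversal field \cite{HMT}. In a chart where $D=\{x_3>\varphi(x_1,x_2)\}$, the function $x_3-\varphi$ is comparable to $t$. Near $\partial D$ its derivative along $X$ is at least $c$ almost everywhere. By mollification, it increases at this rate along every trajectory.

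\begin{lemma}\label{lem:weights}
We have $c|q|\le t(x)^{3/2}\|\CC_xq\|\le C|q|$. For each $R$ there is $c_R>0$ such that
\begin{equation}\label{eq:nondeg}
t(x)^{3/2}\|\CC_xq-\CC_yq'\|\ge c_R\Big(|q-q'|+|q|\frac{|x-y|}{t(x)}\Big)\quad\text{if }\rho(x,y)\le R .
\end{equation}
\end{lemma}

\begin{proof}
The upper bound follows from the mean value property. The lower bound is the case $y=x$, $q'=0$ of \eqref{eq:nondeg}, which we now prove.

Let $\tau=q\delta_x-q'\delta_y$. The map $f\mapsto\nabla U_f$ is a contraction on $L^2(\R^3)^3$, and $U_\tau=U_{\PP\tau}$ outside $\overline D$. Hence $\|\PP\tau\|\ge\|\nabla U_\tau\|_{L^2(B^*)}$, where $B^*$ is a ball of radius $ct(x)/2$ about $x^*$. Rescale so that $x=0$ and $t(x)=1$. Then $y$ and $B^*$ remain in a bounded set, and $B^*$ stays away from $0$ and $y$. Write
\[
\tau=a\delta_y+a'\frac{\delta_0-\delta_y}{|y|},\qquad a=q-q',\quad a'=|y|q,
\]
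omitting the second term if $y=0$, and normalize so that $|a|+|a'|=1$.

If \eqref{eq:nondeg} failed, some limit of such sources would have a constant potential on a ball. By analyticity and decay, this potential would vanish away from its poles. The limit is either a nonzero combination of dipoles at two distinct points, or it is $a\delta_0+a'\partial_e\delta_0$ with $|e|=1$. The first has a pole. In the second, the two terms have potentials of different homogeneity. For $a'\ne0$ the second potential is nonzero, because $(a'\cdot\xi)(e\cdot\xi)$ is not a multiple of $|\xi|^2$. This is a contradiction.
\end{proof}

Consequently,
\begin{equation}\label{eq:mean}
c\,t(x)^{3/2}|h(x)|\le|h|_x\le C\|h\|_{L^2(B(x,t(x)/2))},\qquad h\in H .
\end{equation}
In particular, $|h|_x\to0$ as $t(x)\to0$. Hence $\PP$ maps vaguely convergent bounded sequences in $\MM$ to weakly convergent sequences, and \eqref{eq:lasso} has a minimizer by the direct method. A measure $\nu$ is a minimizer if and only if its residual $g=\PP\mu+n-\PP\nu$ satisfies
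\begin{equation}\label{eq:kkt}
|g|_x\le\alpha\quad\text{for all }x\in D,\qquad g\cdot d\nu=\alpha\,d[\nu].
\end{equation}
Thus $|g|_x=\alpha$ on $\supp\nu$. Moreover, $g$ is the projection of $\PP\mu+n$ onto the convex set $\{h:\sup_x|h|_x\le\alpha\}$, so the noise changes $g$ by at most $\|n\|$.

\subsection{Silent sources}

We call $\chi:D\to(0,\infty)$ \emph{$\eps$-slow} if $|\log\chi(x)-\log\chi(y)|\le\eps\rho(x,y)$ for all $x,y$. We write $\|f\|_\chi^2=\int_D\chi|f|^2\,dx$. Our estimates rest on the following inequality.

\begin{proposition}\label{prop:key}
There is $K\ge1$, depending only on $D$, with the following property. Let $\chi$ be bounded and $\eps$-slow, with $\eps\le1/4$. Let $g\in H$ satisfy $\sup_x|g|_x\le a$, and let $\omega=\tau+f\,dx$ be silent, with $\tau\in\MM$ and $f\in L^2(D)^3$. Then
\begin{equation}\label{eq:key}
\Big|\int\chi g\cdot d\omega\Big|\le K\eps\Big(a\int\chi\,d[\tau]+\|g\|_\chi\|f\|_\chi\Big).
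\end{equation}
\end{proposition}

The proof uses two lemmas, in which $\chi$, $g$ and $\omega$ are as in the proposition. The first says that the potential of a silent source is small near $\partial D$.

\begin{lemma}\label{lem:potential}
We have $|U_\omega|/t\le F_1+F_2$ almost everywhere in $D$, where $F_1,F_2\ge0$ do not depend on $\chi$ and
\[
\int_D\chi\,t^{-3/2}F_1\,dx\le C\int\chi\,d[\tau],\qquad\|F_2\|_\chi\le C\|f\|_\chi .
\]
\end{lemma}

\begin{proof}
From $\nabla\Gamma(x-y)$, subtract its Taylor polynomial of degree two in the variable $y$, centred at $y^*$. This does not change $U_\omega(y)$, because $U_\omega$ vanishes near $y^*$. If $|x-y|$ exceeds a large multiple of $t(y)$, the remainder is at most $Ct(y)^3|x-y|^{-5}$. Otherwise, the polynomial is at most $Ct(y)^{-2}\le C|x-y|^{-2}$ by (G1). Therefore
\[
\frac{|U_\omega(y)|}{t(y)}\le C\int k(x,y)\,d|\omega|(x),\qquad
k(x,y)=\frac{t(y)^2}{|x-y|^2\,(t(y)+|x-y|)^3}.
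\]
Let $F_1$ and $F_2$ be the contributions of $|\tau|$ and $|f|$. We claim that $\tilde k=ke^{\rho/4}$ satisfies
\begin{align}
\int_D\tilde k(x,y)\,t(y)^{-\beta}\,dy&\le Ct(x)^{-\beta},\qquad\beta\in\{\tfrac12,\tfrac32\},\label{eq:s1}\\
\int_D\tilde k(x,y)\,t(x)^{-1/2}\,dx&\le Ct(y)^{-1/2}.\label{eq:s2}
\end{align}
Where $|x-y|\le t(x)/2$, the two depths are comparable and $\tilde k\le Ct(x)^{-1}|x-y|^{-2}$, which gives both bounds. Elsewhere, $|x-y|$ is comparable to $R=|x-y|+t(x)+t(y)$. Since $e^\rho\le R^2/(t(x)t(y))$, we then have
\[
\tilde k(x,y)\le C\,t(x)^{-1/4}\,t(y)^{7/4}R^{-9/2}.
\]
For \eqref{eq:s1}, use $t(y)^{7/4-\beta}\le R^{7/4-\beta}$ and $\int R^{-11/4-\beta}\,dy\le Ct(x)^{1/4-\beta}$. For \eqref{eq:s2}, apply (G2) on dyadic balls about $y$, which gives $\int t(x)^{-3/4}R^{-9/2}\,dx\le Ct(y)^{-9/4}$.

Now $\chi(y)\le e^{\rho(x,y)/4}\chi(x)$. The bound for $F_1$ follows from \eqref{eq:s1} with $\beta=3/2$ and Lemma \ref{lem:weights}. The bound for $F_2$ follows from Schur's test with the function $t^{-1/2}$.
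\end{proof}

The second lemma says that $\chi g$ is almost the gradient of an almost harmonic function. The errors must be controlled in two norms at once, one for each term in \eqref{eq:lasso}.

\begin{lemma}\label{lem:gradient}
There are $p\in C^\infty(D)$ and $\psi\ge0$ such that
\begin{gather}
\psi\le Ca\,t^{-3/2},\qquad\|\psi\|_\chi\le C\|g\|_\chi,\label{eq:psi}\\
|\chi g-\nabla p|+t|\Delta p|\le C\eps\chi\psi,\qquad|\nabla p|+t|\nabla^2p|\le C\chi\psi.\label{eq:p}
\end{gather}
\end{lemma}

\begin{proof}
Write $g=\nabla u$ and $G=|g|+t|\nabla g|$. Interior estimates give $G(x)^2\le Ct(x)^{-3}\int_{B(x,t(x)/2)}|g|^2$. Together with \eqref{eq:mean}, this shows that $G$ satisfies both bounds in \eqref{eq:psi}.

Let $\{\vartheta_i\}$ be a Whitney partition of unity, choose $x_i\in\supp\vartheta_i$, and put $\tilde\chi=\sum_i\chi(x_i)\vartheta_i$. The supports have bounded overlap and bounded $\rho$-diameter, so
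\begin{equation}\label{eq:smooth}
|\tilde\chi-\chi|+t|\nabla\tilde\chi|+t^2|\nabla^2\tilde\chi|\le C\eps\chi .
\end{equation}
Let $\chi_0$ be the value of $\chi$ at a deepest point of $D$, and set
\[
F=(\tilde\chi-\chi_0)g,\qquad Z=g\otimes\nabla\tilde\chi-\nabla\tilde\chi\otimes g .
\]
Thus $Z$ is the Jacobian matrix of $F$ minus its transpose. For the pullback $\Psi_s^*F=(\Psi_s')^T(F\circ\Psi_s)$, Cartan's formula reads
\[
\frac{d}{ds}\Psi_s^*F=\nabla\big((X\cdot F)\circ\Psi_s\big)+\Psi_s^*(ZX).
\]
Integration over $[0,1]$ gives $\tilde\chi g=\nabla p+E$, where
\[
p=\chi_0u-\int_0^1(X\cdot F)\circ\Psi_s\,ds,\qquad E=\Psi_1^*F-\int_0^1\Psi_s^*(ZX)\,ds .
\]
By \eqref{eq:smooth}, $|Z|+t|\nabla Z|\le C\eps\chi G/t$. On the compact set $\Psi_1(\overline D)\subset D$ we have $|F|+|\nabla F|\le C\eps\chi G$. Hence (G3) gives $|E|+t|\nabla E|\le C\eps\chi\psi$, where $\psi$ is defined by
\[
(\chi\psi)(x)=(\chi G)(x)+(\chi G)(\Psi_1x)+\int_0^1\frac{(\chi G)(\Psi_sx)}{t(x)+s}\,ds .
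\]
Since $u$ is harmonic, $\Delta p=\nabla\tilde\chi\cdot g-\nabla\cdot E$. This proves \eqref{eq:p}.

It remains to prove \eqref{eq:psi}. With $t=t(x)$, property (G3) implies $\chi(\Psi_sx)\le C(1+s/t)^{1/4}\chi(x)$. Therefore
\[
\psi(x)\le Ca\Big(t^{-3/2}+t^{-1/4}+t^{-1/4}\int_0^1(t+s)^{-9/4}\,ds\Big)\le Ca\,t^{-3/2}.
\]
Next, with $h=\chi^{1/2}G$,
\[
(\chi^{1/2}\psi)(x)\le h(x)+Ct^{-1/8}h(\Psi_1x)+C\int_0^1\Big(1+\frac st\Big)^{1/8}\frac{h(\Psi_sx)}{t+s}\,ds .
\]
The first two terms have $L^2$ norm at most $C\|g\|_\chi$, because $h\le C\|g\|_\chi$ on $\Psi_1(\overline D)$ and $t^{-1/4}$ is integrable. Since $\int_0^\infty(1+s/t)^{-1/4}(t+s)^{-1}ds=4$, the Cauchy--Schwarz inequality bounds the square of the last integral by
\[
4\int_0^1h(\Psi_sx)^2\,t^{-1/2}(t+s)^{-1/2}\,ds .
\]
Integrate this over $x\in D$ and substitute $y=\Psi_sx$, noting that $t+s\ge ct(y)$. By (G3), the times $s\in[0,1]$ with $\Psi_{-s}y\in D$ form an interval with endpoints $0$ and $s_y\le Ct(y)$, on which $t(\Psi_{-s}y)\ge c(s_y-s)$. The result is therefore at most
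\[
C\int_Dh(y)^2\,t(y)^{-1/2}\int_0^{s_y}(s_y-s)^{-1/2}\,ds\,dy\le C\|h\|^2\le C\|g\|_\chi^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
We first show that
\begin{equation}\label{eq:parts}
\int\nabla p\cdot d\omega=-\int_DU_\omega\,\Delta p\,dx .
\end{equation}
For $s>0$, the function $p_s=p\circ\Psi_s$ is smooth near $\overline D$. Extend it with compact support. Then $p_s=-\Gamma*\Delta p_s$, and $U_\omega=0$ outside $\overline D$, so \eqref{eq:parts} holds for $p_s$.

Since $\chi$ is bounded, \eqref{eq:psi}, \eqref{eq:p} and (G3) show that $\nabla p_s$ and $t\Delta p_s$ are bounded in $L^2(D)$ and dominated by a multiple of $t^{-3/2}$. As $s\to0$, they converge pointwise, and hence weakly in $L^2$. By Lemma \ref{lem:potential} with constant weight, $U_\omega/t$ is the sum of a function in $L^1(t^{-3/2}dx)$ and a function in $L^2$. The source $\omega$ has the corresponding decomposition. We can thus pass to the limit on both sides, which proves \eqref{eq:parts}.

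It follows from \eqref{eq:parts} and \eqref{eq:p} that
\[
\Big|\int\chi g\cdot d\omega\Big|\le C\eps\int\chi\psi\,d|\omega|+C\eps\int_D\chi\psi\,(F_1+F_2)\,dx .
\]
Use the first bound in \eqref{eq:psi} for $\tau$ and $F_1$, and the second for $f$ and $F_2$. This gives \eqref{eq:key}.
\end{proof}

From now on, $\eps_0=1/(4K)$.

\subsection{Group pursuit}

By definition, a solution of the pursuit problem has no more mass than the true source. The next theorem shows that this is also true locally, up to a factor close to one.

\begin{theorem}[Locality of group pursuit]\label{thm:pursuit}
Let $\mu\in\MM$, and let $\nu$ minimize $[\nu](D)$ subject to $\PP\nu=\PP\mu$. For every $\eps$-slow $\chi$ with $\eps\le\eps_0$,
\[
\int\chi\,d[\nu]\le(1+3K\eps)\int\chi\,d[\mu].
\]
\end{theorem}

\begin{proof}
We may assume that $\chi$ is bounded, since $\min\{\chi,j\}$ is $\eps$-slow and increases to $\chi$.

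Let $\nu_\alpha$ solve \eqref{eq:lasso} with $n=0$, and let $\alpha h_\alpha$ be its residual. Comparison with $\nu$ gives $[\nu_\alpha](D)\le[\nu](D)$ and $\PP\nu_\alpha\to\PP\mu$ as $\alpha\to0$. All vague limit points are feasible, so $[\nu_\alpha](D)\to[\nu](D)$. By \eqref{eq:kkt},
\[
\int h_\alpha\cdot d\nu=\langle h_\alpha,\PP\nu_\alpha+\alpha h_\alpha\rangle\ge[\nu_\alpha](D).
\]
Hence the nonnegative measures $d[\nu]-h_\alpha\cdot d\nu$ tend to zero in total mass. Proposition \ref{prop:key}, with $\omega=\nu-\mu$, gives
\[
\int\chi h_\alpha\cdot d\nu\le\int\chi\,d[\mu]+K\eps\int\chi\,d([\mu]+[\nu]).
\]
Let $\alpha\to0$, and use $(1+K\eps)/(1-K\eps)\le1+3K\eps$.
\end{proof}

\subsection{Group Lasso}

We now come to the main result.

\begin{theorem}[Locality of the Group Lasso]\label{thm:main}
Let $\mu\in\MM$, $n\in H$ and $\alpha>0$. Let $\nu$ be any minimizer of \eqref{eq:lasso}, with residual $g$. For every $\eps$-slow $\chi$ with $\eps\le\eps_0$,
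\begin{equation}\label{eq:main}
\int\chi\,d[\nu]+\frac{\|g\|_\chi^2}{4\alpha}\le(1+3K\eps)\int\chi\,d[\mu]+\frac{2\|n\|_\chi^2}{\alpha}.
\end{equation}
\end{theorem}

\begin{proof}
Again we may assume that $\chi$ is bounded. The source $\omega=(\mu-\nu)+(n-g)\,dx$ is silent, because $\PP\omega=0$. By \eqref{eq:kkt},
\[
\alpha\int\chi\,d[\nu]+\|g\|_\chi^2=\int\chi g\cdot d\mu+\int_D\chi g\cdot n\,dx-\int\chi g\cdot d\omega .
\]
The first term on the right is at most $\alpha\int\chi\,d[\mu]$. Apply \eqref{eq:key} with $a=\alpha$ to the last term. Since $K\eps\le1/4$, we obtain
\[
(1-K\eps)\,\alpha\int\chi\,d[\nu]+\tfrac34\|g\|_\chi^2\le(1+K\eps)\,\alpha\int\chi\,d[\mu]+\tfrac54\|g\|_\chi\|n\|_\chi .
\]
The last term is at most $\frac12\|g\|_\chi^2+\|n\|_\chi^2$. Division by $(1-K\eps)\alpha$ gives \eqref{eq:main}.
\end{proof}

Different choices of $\chi$ control different kinds of error.

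\begin{corollary}[Ghost sources and depth bias]\label{cor}
In the setting of Theorem \ref{thm:main}, let $S=\supp\mu$ be nonempty.
\begin{itemize}
\item[(a)] For all $r\ge0$, we have $[\nu]\{\rho(\cdot,S)\ge r\}\le2Me^{-\eps_0r}+2\|n\|^2/\alpha$.
\item[(b)] If $n=0$ and $|\eps|\le\eps_0$, then $\int t^{\eps}\,d[\nu]\le2\int t^{\eps}\,d[\mu]$.
\item[(c)] If $n=0$, then $|g|_x\le C\sqrt{\alpha M}\,e^{-\eps_0\rho(x,S)/2}$.
\item[(d)] If $\|n\|\le\alpha/2$, then $\rho(x,S)\le\eps_0^{-1}\log(CM/\alpha)$ for every $x\in\supp\nu$.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), take $\chi=\min\{1,e^{\eps_0(\rho(\cdot,S)-r)}\}$. For (b), take $\chi=t^\eps$. For (c), take $\chi=e^{\eps_0\rho(\cdot,S)}$. Then $\|g\|_\chi^2\le8\alpha M$, and \eqref{eq:mean} gives $|g|_x^2\le C\|g\|_\chi^2/\chi(x)$. For (d), the noise-free residual $g^\circ$ satisfies $|g^\circ|_x\ge\alpha-\|n\|\ge\alpha/2$ on $\supp\nu$, and we apply (c) to it.
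\end{proof}

Part (b) limits drift in both directions, towards the surface and into the depth. In all four statements, $\mu$ may be any source in $\MM$ that produces the same noise-free data.

\subsection{Several dipoles}

Under the disjointness assumption of \cite{ENS}, the regularized problem with exact data can be solved directly. The range of each $\CC_g$ is then orthogonal to all active ranges except at most one. Multiplying each true group by $(1-\alpha/\|\CC_g\mathbf x_g^*\|)_+$ therefore satisfies the discrete form of \eqref{eq:kkt}. Locality gives an approximate version of this rule with a geometric hypothesis in place of orthogonality.

\begin{theorem}[Isolated dipoles]\label{thm:several}
Let $\mu=q_0\delta_{x_0}+\mu'\in\MM$, where $\rho(x_0,\supp\mu')\ge r>0$ and $m_0=\|\CC_{x_0}q_0\|\ge2\alpha$. Put
\[
\eta=\frac M\alpha\,e^{-\eps_0r/8}+\frac{\|n\|}\alpha .
\]
There is $\eta_0>0$, depending only on $D$, such that the following holds if $\eta\le\eta_0$. The restriction of any minimizer of \eqref{eq:lasso} to $Q=\{\rho(\cdot,x_0)\le r/2\}$ is a single dipole $\hat q\delta_{\hat x}$, and
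\[
|\hat x-x_0|\le C\eta\,t(x_0),\qquad\Big|\hat q-\Big(1-\frac\alpha{m_0}\Big)q_0\Big|\le C\eta|q_0| .
\]
If $\mu$ consists of $N$ dipoles which all satisfy these hypotheses, then every minimizer consists of exactly $N$ dipoles.
\end{theorem}

\begin{proof}
We first approximate the residual, then locate the dipole, and finally determine its moment.

\emph{Step 1.} Let $w$ be a unit vector in the range of $\CC_{x_0}$. The data $\alpha w$ come from a dipole of mass $\alpha$ and have residual $\alpha w$. By Corollary \ref{cor}(c),
\begin{equation}\label{eq:decay}
|w|_x\le Ce^{-\eps_0\rho(x,x_0)/2}.
\end{equation}
Let $v=\CC_{x_0}q_0/m_0$. Let $\nu'$ be a noise-free solution for $\mu'$, with residual $g'$. Put $\theta=C(M/\alpha)^{1/2}e^{-\eps_0r/4}$, so that $\theta\le\theta M/\alpha\le C\eta^2$. By Corollary \ref{cor}(c) and \eqref{eq:decay}, we have $|g'|_x\le\alpha\theta$ on $Q$ and $|w|_x\le\theta$ off $Q$. In particular, $\nu'$ vanishes on $Q$.

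The measure $\tilde\nu=(1-\alpha/m_0)q_0\delta_{x_0}+\nu'$ has noise-free residual $\tilde g=\alpha v+g'$, and
\[
\sup_x|\tilde g|_x\le\alpha(1+\theta),\qquad\int\tilde g\cdot d\tilde\nu\ge\alpha(1-\theta)[\tilde\nu](D).
\]
Let $\nu^\circ$ be a noise-free solution for $\mu$, with residual $g^\circ$. Both $\tilde\nu$ and $\nu^\circ$ have mass at most $M$, so \eqref{eq:kkt} yields
\[
\|g^\circ-\tilde g\|^2=\int(g^\circ-\tilde g)\cdot d(\tilde\nu-\nu^\circ)\le2\alpha\theta M\le C\alpha^2\eta^2 .
\]
Since $\|g-g^\circ\|\le\|n\|$, we conclude that
\begin{equation}\label{eq:close}
|g/\alpha-v|_x\le C\eta\qquad\text{for }x\in Q .
\end{equation}

\emph{Step 2.} We use the concavity argument familiar from \cite{DP}. Let $\Phi_0(x)=|v|_x^2$ and $\Phi(x)=|g/\alpha|_x^2$. Since $1-\Phi_0(x)=\min_q\|v-\CC_xq\|^2$, we get
\[
1-\Phi_0(x)\ge c\min\{1,\rho(x,x_0)^2\}
\]
from \eqref{eq:decay} at large distances and from \eqref{eq:nondeg} at bounded distances. By \eqref{eq:close}, any $x\in Q$ with $\Phi(x)=1$ thus satisfies $\rho(x,x_0)\le C\sqrt\eta$.

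Now use $t(x_0)$ as the unit of length. We have $|h|_x^2=h(x)^T(\CC_x^*\CC_x)^{-1}h(x)$, and both $h$ and $x\mapsto\CC_x$ are harmonic. For small $\eta$, the set $Q$ contains $B(x_0,1/2)$. Interior estimates, Lemma \ref{lem:weights} and \eqref{eq:close} give $\|\Phi_0\|_{C^3}\le C$ and $\|\Phi-\Phi_0\|_{C^2}\le C\eta$ on $B(x_0,1/4)$. Also, $\nabla\Phi_0(x_0)=0$ and $\nabla^2\Phi_0(x_0)\le-c\II$. Hence $\Phi$ is uniformly concave on a ball of fixed radius about $x_0$.

As $\Phi\le1$, it equals $1$ at no more than one point $\hat x\in Q$. Such a point is critical, so $|\hat x-x_0|\le C|\nabla\Phi(x_0)|\le C\eta$. Thus $\nu|_Q=\hat q\delta_{\hat x}$, where we take $\hat x=x_0$ and $\hat q=0$ if no such point exists.

\emph{Step 3.} Apply $\Pi_{x_0}$ to $g=\PP\mu+n-\PP\nu$. Since $[\nu](D)\le M+\|n\|^2/(2\alpha)\le2M$, the parts of $\mu$ and $\nu$ outside $Q$ contribute at most $3\theta M$. By \eqref{eq:close},
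\[
\|\Pi_{x_0}\CC_{\hat x}\hat q-(m_0-\alpha)v\|\le C\alpha\eta .
\]
We also have $\|\CC_{\hat x}-\CC_{x_0}\|\le C\eta\,t(x_0)^{-3/2}$. Lemma \ref{lem:weights} now gives the bound for $\hat q$, and this bound implies $\hat q\ne0$.

For the last assertion, apply the result to each dipole. By Corollary \ref{cor}(d), there is no mass outside the $N$ sets $Q$.
\end{proof}

\subsection{Truncation and grids}

Let $\AAA_k$ be the truncated singular value decomposition of $\AAA$, and let $\PP_k=\AAA_k^\dagger\AAA$. Define $[\nu]_k$ as $[\nu]$, but with $\PP_k\CC_x$ in place of $\CC_x$. In the next result, the true source need not lie on the grid.

\begin{corollary}\label{cor:trunc}
Fix a nonzero $\mu\in\MM$ and $\alpha>0$. Let $G_k\subset D$ be finite grids with $\dist(x,G_k)\to0$ for each $x\in D$, and suppose that $\|\AAA_k^\dagger(b_k-\AAA\mu)\|\to0$. If $\nu_k$ solves \eqref{eq:discrete} on $G_k$ with $\BB=\AAA_k^\dagger$ and data $b_k$, then
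\[
\limsup_{k\to\infty}\,[\nu_k]_k\{\rho(\cdot,\supp\mu)\ge r\}\le2Me^{-\eps_0r},\qquad r\ge0.
\]
\end{corollary}

\begin{proof}
We claim that $\|\PP_{k_j}\CC_{x_j}q_j\|\to\infty$ whenever $k_j\to\infty$, $t(x_j)\to0$ and $|q_j|=1$. Otherwise, along a subsequence, $x_j\to z\in\partial D$, $q_j\to q$ and $\PP_{k_j}\CC_{x_j}q_j\rightharpoonup f\in H$. The vector $\AAA\PP_{k_j}\CC_{x_j}q_j$ is the projection of $\AAA(q_j\delta_{x_j})$ onto the first $k_j$ left singular vectors, so it tends to $\AAA(q\delta_z)$. Hence $\AAA f=\AAA(q\delta_z)$, and $U_f=U_{q\delta_z}$ outside $\overline D$. But $\nabla U_f$ is square integrable, whereas $\nabla U_{q\delta_z}$ is not square integrable on an exterior cone at $z$. This proves the claim.

The masses $[\nu_k]_k(D)$ are bounded, and $\PP_k\CC_x\to\CC_x$ locally uniformly. Any subsequence thus has a further subsequence along which $\nu_k\to\nu\in\MM$ vaguely, and
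\begin{equation}\label{eq:lsc}
[\nu](O)\le\liminf_k\,[\nu_k]_k(O)\qquad\text{for open }O\subset D .
\end{equation}
The claim gives $\lim_{s\to0}\limsup_k|\nu_k|\{t<s\}=0$. Each right singular function is bounded and continuous, so $\PP_k\nu_k\rightharpoonup\PP\nu$.

Conversely, restrict a minimizer of \eqref{eq:lasso} with $n=0$ to a large compact set and move it to the nearest grid points. This shows that the upper limit of the discrete minimal values is at most the minimal value of \eqref{eq:lasso}. By lower semicontinuity of both terms, $\nu$ is a minimizer and $[\nu_k]_k(D)\to[\nu](D)$. Now use \eqref{eq:lsc} with $O=\{\rho(\cdot,\supp\mu)<r\}$, and apply Corollary \ref{cor}(a).
\end{proof}

For a given lead field matrix there is also a version with a computable constant. Let $\rho$ be any metric on the grid, let $\PP=\AAA_k^\dagger\AAA$, and assume that its block columns $\CC_x$ are injective. Let $\TT$ be the resolution matrix of any linear generalized inverse of $\AAA_k$, so that $\TT\PP=\TT$ and $\PP\TT=\PP$. If $\PP g=g$ and $\PP\omega=0$, then $\TT^Tg=g$ and $\TT\omega=0$. Hence
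\[
\sum_x\chi_x\,g_x\cdot\omega_x=\sum_{x,y}(\chi_x-\chi_y)\,g_y\cdot\TT_{yx}\omega_x .
\]
Put $\kappa_{xy}=\rho(x,y)e^{\rho(x,y)/4}$. Then $|\chi_x-\chi_y|\le\eps\kappa_{xy}\min\{\chi_x,\chi_y\}$, and \eqref{eq:key} holds with
\[
K=\max\Big\{1,\ \max_x\sum_y\kappa_{xy}\|\CC_y\TT_{yx}\CC_x^\dagger\|,\ \big\|(\kappa_{xy}\|\TT_{yx}\|)_{y,x}\big\|_2\Big\}.
\]
The proofs of Theorems \ref{thm:pursuit} and \ref{thm:main} then apply unchanged to sources on the grid. In this sense, the nonlinear method inherits locality from any well-localized linear inverse.

\section{Examples}

\subsection{Sharpness in a spherical brain}

Let $D$ be the unit ball, and let $|q|=1$. The constant fields belong to $H$, and the mean value property gives $\CC_0q=q/|D|$. Both examples use exact data.

First, let $\mu$ be $q$ times the uniform probability measure on the sphere of radius $1-s$, where $s$ is small. Then $\PP\mu=\CC_0q$, $M\asymp s^{-3/2}$ and $r=\rho(0,\supp\mu)=\log(1/s)$. For $\alpha=\|\CC_0q\|/2$, the dipole $q\delta_0/2$ is a minimizer. Its mass is comparable to $Me^{-3r/2}$, and $r=\frac23\log(M/\alpha)+O(1)$. So the decay in Corollary \ref{cor}(a) cannot be faster than exponential, and the logarithm in part (d) is necessary.

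Second, place $N=\lceil\Lambda s^{-3/2}\rceil$ dipoles with moment $q$ on the same sphere, at mutual distances at least $cN^{-1/2}$. Their masses $m_i$ are comparable to $s^{-3/2}$. Take $\alpha=\min_im_i/2$, so that $\alpha/m_i\ge2c_1$ for some absolute $c_1>0$. For fixed $\Lambda$, the dipoles are separated in the metric $\rho$ by at least
\[
\tfrac14\log(1/s)-O(1)=\tfrac16\log(M/\alpha)-O(1).
\]
Condition \eqref{eq:kkt} at $x=0$ gives $q\cdot(\mu-\nu)(D)\le\alpha|D|^{1/2}\le Cs^{-3/2}$. Suppose that $\nu$ consisted of $N$ dipoles with $|\hat q_i-(1-\alpha/m_i)q|\le c_1$. Then the left side would be at least $c_1N$, which is impossible for large $\Lambda$. Thus the separation of order $\log(M/\alpha)$ in Theorem \ref{thm:several} is necessary.

\subsection{The identity weighting}

Now let $\BB$ be a bounded injective operator on the data space, such as $\BB=\II$. In this subsection $\CC=\BB\AAA$ and $\CC_xq=\CC(q\delta_x)$. The quantities $[\nu]$, $M$, $\Pi_x$ and $|h|_x=\|\Pi_xh\|$ refer to this choice. The weights are bounded, so we minimize over measures on $\overline D$. Constants may depend on the head and on $\BB$.

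\begin{theorem}[Failure of locality]\label{thm:identity}
Let $\BB$ be bounded and injective, and let $0<\theta<1$. There is $\ell_*>0$ for which one can find pairs of equal dipoles, at arbitrarily small depths, with the following property. For exact data and $\alpha=\theta M$, every minimizer has mass at least $(1-\theta)M/2$ at Euclidean distance at least $\ell_*$ from both dipoles.
\end{theorem}

\begin{proof}
The map $x\mapsto\CC_x$ is smooth near $\overline D$. By Assumption \ref{ass}, none of the limiting sources in the proof of Lemma \ref{lem:weights} is silent. The same compactness argument gives
\begin{equation}\label{eq:nondeg2}
\|\CC_yq-\CC_xq'\|\ge c\,(|q-q'|+|q||x-y|),\qquad x,y\in\overline D .
\end{equation}
The domain $D$ contains arbitrarily short open segments with both endpoints on $\partial D$. To find one, take a point of $\overline D$ farthest from the origin and a nearby point $y_0\in D$, and intersect $D$ with a line through $y_0$ perpendicular to $y_0$.

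Let such a segment have midpoint $y$, direction $e$ and length $2\ell_0$. For $\ell_0/2\le\ell<\ell_0$ and $|q|=1$, put $x_\pm=y\pm\ell e$ and $\mu=q\delta_{x_+}+q\delta_{x_-}$. The depths of $x_\pm$ tend to zero as $\ell\to\ell_0$. Write $\CC\mu=mv$ with $\|v\|=1$. Taylor's formula gives $mv=2\CC_yq+O(\ell^2)$ and $m=M+O(\ell^2)$, where $M\asymp1$.

Up to an additive constant, the objective equals
\[
J(\nu)=\tfrac12\|\CC\nu-(m-\alpha)v\|^2+\alpha\big([\nu](\overline D)-\langle v,\CC\nu\rangle\big).
\]
The second term is at least $\alpha\int(1-|v|_x)\,d[\nu]$. The dipole at $y$ whose image is $(m-\alpha)\Pi_yv$ has $J=O(\ell^4)$, so every minimizer satisfies $J(\nu)=O(\ell^4)$.

The first term of $J$ now gives $[\nu](\overline D)\ge\|\CC\nu\|\ge(1-\theta)M-O(\ell^2)$. By \eqref{eq:nondeg2}, $1-|v|_x\ge c\ell^2$ on the balls $B(x_\pm,\ell/2)$ when $\ell$ is small. The second term therefore shows that these balls carry mass $O(\ell^2/\theta)$. Choose $\ell_0$ small and set $\ell_*=\ell_0/4$.
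\end{proof}

The $\rho$-distance from this misplaced mass to the true sources tends to infinity. Hence \eqref{eq:intro} fails for $\BB=\II$, even if $e^{-\eps_0r}$ is replaced by any other function that tends to zero. For the same sources and the same ratio $\alpha/M$, Corollary \ref{cor}(d) shows that $\BB=\AAA^\dagger$ places all its mass within distance $C(\theta)\max\{t(x_+),t(x_-)\}$ of them.

\section{Conclusion}

Under Assumption \ref{ass}, the pseudoinverse-weighted Group Lasso is a local method. For any source of finite standardized mass, the activity that it reports in a region is bounded by the true activity and the transformed noise, discounted by their distance from that region. This limits ghost sources and depth bias without a sparsity assumption, and it yields a regularized recovery theorem for separated dipoles. The identity weighting does not have this property.

The results have limitations. They concern standardized amplitudes, and we have not evaluated $\eps_0$, so they say most about sources whose depth is small compared with $D$. Noise is measured after the pseudoinverse has amplified it. For truncated pseudoinverses we have a limit theorem and a computable bound for each matrix, but no estimate that is uniform in the rank. In particular, we do not predict the numerical errors reported in \cite{ENS}. A rate in Corollary \ref{cor:trunc} would indicate how the rank should be chosen at a given noise level.

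\end{document}
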